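# MINIMAX RECOVERY OF SILHOUETTES OF SETS WITH SMOOTH BOUNDARIES

Claude

*Autonomous unpublished manuscript*

A black-and-white picture often shows the silhouette of a body of one dimension more. We derive rates of convergence for estimating such silhouettes, in edge estimation and density support models, when the boundary of the body has a parametrisation of Hölder smoothness $\gamma>1$. For planar pictures and a fixed noise level, the minimax rate in symmetric difference is $n^{-(\gamma-1)/\gamma}$ if $\gamma<2+\sqrt2$. For larger $\gamma$ it is $n^{-\gamma^2/(\gamma^2+2\gamma-2)}$, up to a logarithmic factor. For uniformly immersed boundaries, convex or not, the second statement holds for all $\gamma>2$. For pictures of higher dimension we obtain the exact rate if $\gamma\le2$, and upper and lower bounds if $\gamma>2$.

*Key words and phrases.* Boundary estimation, silhouettes, Dudley classes, envelopes, optimal rates of convergence, ε-entropy.

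## 1. Introduction

Mammen and Tsybakov (1995) determined how well a region of an $N$-dimensional picture can be recovered from $n$ noisy observations when its boundary has a parametrisation of smoothness $\gamma$. At a fixed noise level, the optimal rate for the volume of the symmetric difference is $n^{-\gamma/(\gamma+N-1)}$. The same exponent governs boundary fragments [Korostelev and Tsybakov (1993)] and piecewise smooth planar boundaries [see, e.g., Kim and Ohn (2026)].

In this work smoothness is imposed on the picture. Often, however, the smooth object is a body in space, and the black region is its silhouette. For convex sets the distinction is immaterial, since projection preserves convexity. We ask what happens for the smoothness classes: *at what rate can one recover the silhouette of a body with a $\gamma$-smooth boundary?*

For planar silhouettes of three-dimensional bodies, and $\gamma>1$, we show that the optimal exponent is that of a planar region of smoothness

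$$\gamma^*=\min\Big\{\gamma-1,\ \frac{\gamma^2}{2(\gamma-1)}\Big\}.\tag{1.1}$$

Our bounds match up to constants for $\gamma<2+\sqrt2$, where the first term is smaller, and up to a logarithmic factor otherwise. The first term is caused by degenerate parametrisations. The second arises, for $\gamma>2$, already for convex bodies. Thus projection costs about half of the smoothness when $\gamma$ is large. For $N\ge3$ we find the exact rate when $1<\gamma\le2$ and give bounds that do not match when $\gamma>2$.

The differentiability of silhouettes has been studied in convex geometry. Kiselman (1986) showed that the shadow of a $C^\infty$ convex body need not have a $C^2$ boundary; see also Kiselman (1992) and Ancona (1995). Yomdin (1983) studied which functions are suprema of smooth families. Such results do not determine the metric entropy, on which the statistical problem depends. For immersed surfaces in $\mathbb R^3$ and $\gamma>2$, the classical bounds for smooth and for convex functions [Kolmogorov and Tikhomirov (1961), Dudley (1974), Bronshtein (1976)] place $\gamma^*$ between $\max(2,\gamma/2)$ and $\gamma$. We know of no sharper earlier bound. The correct value for this class, $\gamma^2/(2\gamma-2)$, lies strictly between the two.

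## 2. Smoothness classes of silhouettes

Fix $N\ge2$, $\gamma>1$ and $L>0$, and let $k$ be the largest integer less than $\gamma$. For a function on a cube, $\|f\|_\gamma$ denotes the maximum of the sup-norms of its derivatives of order at most $k$ and the $(\gamma-k)$-Hölder constants of those of order $k$.

Fix a finite atlas of $S^N$ whose charts are defined on the unit ball and have bounded derivatives of all orders. Let $\mathscr F_{\gamma,L}$ consist of the maps $g:S^N\to[0,1]^{N+1}$ whose $k$th derivatives in these charts are $(\gamma-k)$-Hölder with constant $L$. The body $G(g)$ of Dudley (1974) is the union of $g(S^N)$ and the set of points $x\notin g(S^N)$ such that $g$ is not null-homotopic in $\mathbb R^{N+1}\setminus\{x\}$.

Let $\pi$ delete the last coordinate. The class of silhouettes is

$$\mathscr S_{\gamma,L}=\{\pi G(g):g\in\mathscr F_{\gamma,L}\}.$$

The subclass $\mathscr S^{\rm imm}_{\gamma,L}$ is obtained by requiring $|dg(v)|\ge\ell|v|$ for all tangent vectors $v$, where $\ell>0$ is fixed. Requiring in addition that $G(g)$ be convex gives $\mathscr S^{\rm conv}_{\gamma,L}$.

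A line that misses $g(S^N)$ lies in the unbounded component of its complement, and so it misses $G(g)$. Hence $\pi G(g)=\pi g(S^N)$. By restricting the charts to finitely many fixed cubes, we can therefore write every silhouette as

$$G=\bigcup_{\nu=1}^{\nu_0}f_\nu(T_\nu),\qquad f_\nu:[-1,2]^N\to\mathbb R^N,\quad\|f_\nu\|_\gamma\le C.\tag{2.1}$$

Here $\nu_0$ is fixed, and the identity holds for *any* sets with $[0,1]^N\subset T_\nu\subset[-1,2]^N$. For $\mathscr S^{\rm imm}_{\gamma,L}$ we also have $|Df_\nu|\ge c$ everywhere, because $dg$ maps some unit tangent vector into $\mathbb R^N\times\{0\}$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $N,\gamma,L,\ell$, the atlas and the numbers $\lambda_0,q$ below. We write $\lambda$ for Lebesgue measure and put $d_1(G,G')=\lambda(G\triangle G')$. The entropy $\mathscr H(\mathscr S,\varepsilon)$ is the logarithm of the least number of $d_1$-balls of radius $\varepsilon$, with arbitrary centres, that cover $\mathscr S$.

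## 3. Statistical models

We use the two models of Mammen and Tsybakov (1995), with known $0<a_n\le1/2$.

**Model 1** (Edge estimation). The points $X_1,\dots,X_n$ are independent and uniform on $[0,1]^N$. They are observed with labels $Y_i=(2I(X_i\in G)-1)\xi_i$. The signs $\xi_i$ are independent of each other and of the design, and $P(\xi_i=1)=1/2+a_n$.

**Model 2.** The observations $X_1,\dots,X_n$ are independent with density

$$p_G(x)=\frac{2a_nI(x\in G)+1/2-a_n}{\bar\lambda(G)},\qquad\bar\lambda(G)=2a_n\lambda(G)+1/2-a_n,$$

on $[0,1]^N$. The case $a_n=1/2$ is support estimation. In this model all classes are restricted to sets with $\lambda(G)\ge\lambda_0$, where $\lambda_0>0$ is fixed.

In both models, the Hellinger distance $H$ between the laws of one observation satisfies

$$c\,a_n^2d_1(G,G')\le H^2(P_G,P_{G'})\le C\,a_n^2d_1(G,G').\tag{3.1}$$

In Model 1 this follows from $\sqrt{1/2+a_n}-\sqrt{1/2-a_n}\asymp a_n$. In Model 2 the upper bound follows from the same relation, since $c\le\bar\lambda\le1$ and $|\bar\lambda(G)-\bar\lambda(G')|\le2a_nd_1(G,G')$. For the lower bound, note that $1\le p_G\le C$ on $G$, whereas $p_G\le1-2a_n\lambda_0$ outside $G$.

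## 4. Upper risk bounds

Put

$$r_1=\frac N{2\gamma-2},\qquad r_2=\frac N\gamma-\frac2{\gamma^2}.$$

For $N=2$ these are the reciprocals of the two terms in (1.1), and $r_1>r_2$ exactly when $\gamma<2+\sqrt2$.

**Theorem 4.1.** *Let $\mathscr S$, $r$ and $b$ be as in one of the following cases.*

(i) *$\mathscr S=\mathscr S_{\gamma,L}$, $r=r_1$ and $b=0$, where either $N\ge2$ and $1<\gamma\le2$, or $N=2$ and $2<\gamma<2+\sqrt2$.*

(ii) *$N=2$, $r=r_2$ and $b=b(\gamma)$ is large enough, where either $\mathscr S=\mathscr S_{\gamma,L}$ and $\gamma\ge2+\sqrt2$, or $\mathscr S=\mathscr S^{\rm imm}_{\gamma,L}$ and $\gamma>2$.*

(iii) *$\mathscr S=\mathscr S_{\gamma,L}$, $N\ge3$, $\gamma>2$, $r=N/\gamma$ and $b=0$.*

*Then*

$$\mathscr H(\mathscr S,\varepsilon)\le C\varepsilon^{-r}\log^b(1/\varepsilon),\qquad0<\varepsilon\le1/2.\tag{4.1}$$

*In Models 1 and 2, if $na_n^2$ is large enough, there is an estimator $G_n^*$ such that, for every $q>0$,*

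$$\sup_{G\in\mathscr S}E_G\,d_1^q(G_n^*,G)\le C\big[(na_n^2)^{-1/(1+r)}\log^b(na_n^2)\big]^q.\tag{4.2}$$

Section 5 shows that (i) is optimal, and that (ii) is optimal apart from the logarithm. The estimator is selected from an $\varepsilon$-net by the pairwise tests of Le Cam and Birgé. We make no claim about its computational cost.

**Remark 1.** For $N=2$ and fixed $a_n$, the exponent of $1/n$ is $1/2$ at $\gamma=2$ and $8/11$ at $\gamma=4$. For planar regions of the same smoothness it is $2/3$ and $4/5$.

**Remark 2.** For $1<\gamma<2$ we have $r_1>N/\gamma$. The silhouette is then harder to recover than the body itself would be from $n$ observations in $[0,1]^{N+1}$.

**Remark 3.** We do not know whether the logarithm in (ii) can be removed. In case (iii) we only locate the entropy exponent between $\max(r_1,r_2)$ and $N/\gamma$. This interval has length at most $2/\gamma^2$ and lies strictly above the exponent $(N-1)/\gamma$ for smooth regions of $\mathbb R^N$.

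The proof uses two lemmas. Like Yomdin's quantitative Sard theorem [see Yomdin and Comte (2004)], it replaces smooth maps by polynomials on small cubes. A *dyadic* number is a number $2^{-j}$ with $j\ge0$ an integer.

**Lemma 4.2.** *Let $1<\gamma\le2$, let $f$ be as in (2.1) and let $h$ be small and dyadic. The points that lie within $h^\gamma$ of $f([0,1]^N)$ but outside $f([-1,2]^N)$ form a set of measure at most $Ch^{2\gamma-2}$.*

**Proof.** For a cube $Q$ of side $\sigma$, let $s_1\ge\dots\ge s_N$ be the singular values of $Df$ at its centre. Divide $[0,1]^N$ into dyadic cubes of a fixed side at most $1/(4N)$. Bisect each cube until $\sigma=h$ or $s_{N-1}\ge\Lambda\sigma^{\gamma-1}$, where $\Lambda\ge1$ is chosen below. Every final cube satisfies

$$s_{N-1}\le C\sigma^{\gamma-1},\tag{4.3}$$

since either it is an initial cube or its parent was bisected.

If $\sigma=h$, the $h^\gamma$-neighbourhood of $f(Q)$ lies in a box with $N-2$ sides $Ch$ and two sides $Ch^\gamma$. There are at most $h^{-N}$ such cubes, so together they contribute at most $Ch^{2\gamma-2}$.

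Let $\sigma>h$. After rigid motions of the source and the target, $Q$ is centred at $0$ and

$$f(t)=(s_1t_1,\dots,s_Nt_N)+e(t),\qquad e(0)=0.$$

On the ball of radius $4N\sigma$ we have $|De|\le C_1\sigma^{\gamma-1}$, with $C_1$ independent of $\Lambda$. Take $\Lambda\ge2C_1$. Then

$$\Psi(t)=(f_1(t)/s_1,\dots,f_{N-1}(t)/s_{N-1},t_N)$$

satisfies $|D\Psi-I|\le1/2$ on this ball. Its inverse is 2-Lipschitz and is defined on $W=[-2\sqrt N\sigma,2\sqrt N\sigma]^N$, and $\Psi(Q)\subset W/2$. Consequently

$$f(\Psi^{-1}W)=\{(y,v):y\in\Pi,\ \psi_-(y)\le v\le\psi_+(y)\}.$$

Here $\Pi$ is the box with sides $4\sqrt Ns_i\sigma$, $i<N$, and $\psi_\pm(y)$ are the maximum and minimum over $u$ of

$$s_Nu+e_N\big(\Psi^{-1}(y_1/s_1,\dots,y_{N-1}/s_{N-1},u)\big).$$

The functions $\psi_\pm$ are 1-Lipschitz, and $s_i\sigma\ge h^\gamma$ for $i<N$. Hence a point $(y,v)$ within $h^\gamma$ of $f(Q)$ has $y\in\Pi$ and $\psi_-(y)-2h^\gamma\le v\le\psi_+(y)+2h^\gamma$. By (4.3), the cube $Q$ contributes at most

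$$Ch^\gamma\sigma^{N-2+\gamma}\le Ch^{2\gamma-2}\sigma^N.$$

Summing over $Q$ proves the lemma. □

The second lemma is the main step. It shows that an envelope is determined by a small fraction of the squares needed to describe the family that generates it.

**Lemma 4.3.** *Let $\gamma>2$, let $D\ge\gamma$ be an integer and let $P$ be a polynomial of degree at most $D$ on $[0,1]^2$. For $0<\delta\le1$, the functions*

$$\psi(x)=\max_{0\le u\le1}(P+e)(x,u),\qquad\|e\|_\gamma\le1,$$

*have $\delta$-entropy in sup-norm at most $C\delta^{-2(\gamma-1)/\gamma^2}\log^C(2/\delta)$. Here $C$ depends only on $\gamma$ and $D$.*

**Proof.** Put $\varphi=P+e$ and let $h$ be small and dyadic. We construct a family $\mathscr Q$ of closed dyadic squares of side $h$ with the following property:

$$\text{for every $x$ there is a point $(x,u)\in\textstyle\bigcup\mathscr Q$ with }\varphi(x,u)\ge\psi(x)-h^\gamma.\tag{4.4}$$

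First include the $2/h$ squares along the edges $u=0$ and $u=1$. It remains to treat the abscissae of the points of

$$\Gamma=\{(x,u):0<u<1,\ \varphi(x,u)=\psi(x)\}.$$

On this set $\partial_u\varphi=0$.

Take dyadic numbers $1\ge\sigma_0>\dots>\sigma_l=h$ and put $R_i=\sigma_i/\sigma_{i+1}$. Let $K\ge2D+1$ be a constant as in Lemma A.2(b). Call a dyadic square of side $\sigma_i$, $i<l$, *rich* if $\Gamma$ meets more than $KR_i$ of its subsquares of side $\sigma_{i+1}$. The points of $\Gamma$ that lie in no rich square are covered by at most

$$\sigma_0^{-2}\prod_{i<l}KR_i=K^l/(\sigma_0h)\tag{4.5}$$

squares of side $h$. Include these in $\mathscr Q$.

*Rich squares.* Let $Q=I\times U$ be rich, and write $\sigma,R$ for $\sigma_i,R_i$. On $Q$, the function $\partial_u\varphi$ is within $C\sigma^{\gamma-1}$ of a polynomial of degree at most $D$. This polynomial has modulus at most $C\sigma^{\gamma-1}$ on $\Gamma\cap Q$. Lemma A.2(b) therefore gives $|\partial_u\varphi|\le CR^D\sigma^{\gamma-1}$ on all of $Q$. Thus

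$$\varphi(x,u)\ge\psi(x)-CR^D\sigma^\gamma\quad\text{if $u\in U$ and $x$ is the abscissa of a point of }\Gamma\cap Q.\tag{4.6}$$

These abscissae meet more than $K$ of the $R$ equal subintervals of $I$. Choose $D+1$ pairwise nonadjacent subintervals that they meet.

A *cluster* consists of all rich squares with the same $I$ and the same chosen subintervals. There are at most $\sigma^{-1}R^{D+1}$ clusters at this level. Fix one, and fix an ordinate $u_0$ of one of its squares. For any ordinate $u$ of any of its squares, put

$$\Delta_u=\varphi(\cdot,u)-\varphi(\cdot,u_0).$$

By (4.6), each chosen subinterval contains a point where $\Delta_u\ge-CR^D\sigma^\gamma$ and a point where $\Delta_u\le CR^D\sigma^\gamma$. So it contains a point where both inequalities hold. These $D+1$ points are at least $\sigma/R$ apart.

On $I$, the function $\Delta_u$ is a polynomial of degree at most $D$ plus a remainder whose $j$th derivative is at most $C\sigma^{\gamma-j}$ in modulus, for $j=0,1,2$. Lagrange interpolation and Markov's inequality now give

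$$|\Delta_u'|\le\kappa\sigma,\quad|\Delta_u''|\le\kappa\quad\text{on }I,\qquad\kappa=CR^{2D}\sigma^{\gamma-2}\ge h^{\gamma-2}.\tag{4.7}$$

*Covering a cluster.* In view of (4.7), we can adapt Dudley's (1974) approximation of convex sets. For points of $\Gamma$ in the cluster, put $t(x,u)=\Delta_u'(x)+2\kappa x$. Let $(x,u)$ and $(x',u')$ be two such points, with $x\le x'$ and values $t,t'$. Then

$$\begin{aligned}0&\le[\psi(x')-\varphi(x',u)]+[\psi(x)-\varphi(x,u')]\\&=\int_x^{x'}(\Delta_{u'}'-\Delta_u')\le(x'-x)\{t'-t-\kappa(x'-x)\}.\end{aligned}$$

If $|t'-t|\le(\kappa h^\gamma)^{1/2}$, it follows that $x'-x\le(h^\gamma/\kappa)^{1/2}\le h$. Both square brackets, being nonnegative, are then at most $h^\gamma$.

The values of $t$ lie in an interval of length $4\kappa\sigma$. Cut it into at most $CR^D(\sigma/h)^{\gamma/2}$ intervals of length at most $(\kappa h^\gamma)^{1/2}$. For each interval that contains a value of $t$, choose a corresponding point $(x,u)$. Add to $\mathscr Q$ at most three squares that cover the part of $[x-h,x+h]\times\{u\}$ in $[0,1]^2$.

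When this has been done for all clusters, (4.4) holds. Together with (4.5) we get

$$\operatorname{card}\mathscr Q\le\frac2h+\frac{K^l}{\sigma_0h}+C\sum_{i<l}R_i^{2D+1}\sigma_i^{-1}(\sigma_i/h)^{\gamma/2}.\tag{4.8}$$

*Choice of scales.* Take $\sigma_0\asymp h^{1-2/\gamma}$, so that $(\sigma_0/h)^{\gamma/2}\asymp1/h$. Put $\sigma_i=2^{-m_i}\sigma_0$, where

$$m_0=0,\qquad m_{i+1}=m_i+1+\Big\lfloor\frac{\gamma-2}{8D+4}\,m_i\Big\rfloor,$$

and shorten the last step so that $\sigma_l=h$. The $i$th term of the sum in (4.8) is at most $C2^{-m_i(\gamma-2)/4}/(\sigma_0h)$. Also $l\le C\log\log(1/h)$. Hence

$$\operatorname{card}\mathscr Q\le Ch^{-2+2/\gamma}\log^C(1/h).$$

For each $Q\in\mathscr Q$, record $Q$ and the Taylor polynomial $\hat e_Q$ of $e$ of degree $k$ at a corner, with coefficients rounded to multiples of $h^\gamma$. Each record has at most $h^{-C}$ possible values. By (4.4), the function

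$$x\mapsto\max\{(P+\hat e_Q)(x,u):(x,u)\in Q\in\mathscr Q\}$$

is uniformly within $Ch^\gamma$ of $\psi$. Taking $h^\gamma\asymp\delta$ completes the proof. □

**Proof of Theorem 4.1.** Put $\varepsilon=(na_n^2)^{-1/(1+r)}\log^b(na_n^2)$. If (4.1) holds, then $\mathscr H(\mathscr S,\varepsilon)\le Cna_n^2\varepsilon$. Then (4.2) follows from (3.1) and Lemma A.1(a) with $\eta^2=Ca_n^2\varepsilon$. So it suffices to prove (4.1).

*Step 1: $\gamma\le2$, and case (iii).* By Kolmogorov and Tikhomirov (1961), the tuples $(f_\nu)$ in (2.1) can be divided into $\exp(C\delta^{-N/\gamma})$ groups of diameter at most $\delta$ in sup-norm.

If $\gamma\le2$, Lemma 4.2 shows that two silhouettes from one group are at distance at most $C\delta^{2-2/\gamma}$. This gives (4.1) with $r=r_1$. If $\gamma>2$, the same lemma with smoothness 2 bounds the distance by $C\delta$, which gives (iii).

*Step 2: notation for $N=2$, $\gamma>2$.* By (2.1), it is enough to approximate $f(T)$ for a single map $f$. We may choose any $T$ between $[0,1]^2$ and $[-1,2]^2$.

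In case (i) fix $s\in(r_2,r_1)$, and in case (ii) put $s=r_2$. The bound of Lemma 4.3 is at most $C\delta^{-s}\log^{b'}(2/\delta)$, with $b'=0$ in case (i). Put $\alpha=s/(1+s)$. Since $s>1/\gamma$, there is an $\eta>0$ with

$$1+3\eta\le(\gamma+1)\min(\alpha,1/\gamma).\tag{4.9}$$

Choose an integer $D\ge\gamma$ with $2(\gamma-1)/(D+1)\le\eta$. Let $K$ be the constant of Lemma A.2(b) for degree $k$, and choose an integer $R\ge2$ with $K\le R^\eta$.

Subdivide $[0,1]^2$ repeatedly, so that each square has $R^2$ children. For a square $Q$ with centre $t_Q$ and side $\sigma$, put $f_Q(t)=f(t_Q+\sigma t)$ for $t\in[-1,1]^2$. Thus $Q$ corresponds to $S=[-1/2,1/2]^2$. Let $P_Q$ be the Taylor polynomial of $f_Q$ of degree $k$ at $0$, with coefficients rounded to multiples of $\sigma^\gamma$. Then

$$\|f_Q-P_Q\|_\gamma\le C\sigma^\gamma.\tag{4.10}$$

Let $A_Q$ be the largest modulus of a nonconstant coefficient of $P_Q$. Call $Q$ *flat* if $A_Q\le\Lambda\sigma^\gamma$. The constant $\Lambda$ is taken so large that $[0,1]^2$ is flat and that Step 4 applies.

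If $Q$ is not flat, some entry $V$ of $DP_Q$ has $\max_S|V|\ge cA_Q$. Let $Z_Q$ be the union of the children on which $|V|>R^{-k}\max_S|V|$. This set is determined by $Q$ and $P_Q$. By Lemma A.2(b), it omits at most $KR$ children.

*Step 3: replacing $f$ by a polynomial.* We claim that, for every $Q$,

$$d_1(f(Q),P_Q(S))\le C(A_Q+\sigma^\gamma)\sigma^\gamma.\tag{4.11}$$

Let $\Sigma$ consist of $P_Q(\partial S)$ and the critical values of $P_Q$ on $S$. It has diameter at most $CA_Q$, and it is null by Sard's theorem. By the Tarski–Seidenberg theorem [Bochnak, Coste and Roy (1998)], it is defined by sign conditions on polynomials of bounded number and degree. Being null, it lies in the zero set of a nonzero polynomial of bounded degree.

Take $\rho=C\sigma^\gamma\ge\sup|f_Q-P_Q|$. By Lemma A.2(a), the area of the $2\rho$-neighbourhood of $\Sigma$ is bounded by the right side of (4.11).

Let $y$ be outside this neighbourhood, and let $B$ be the open disc of radius $2\rho$ about $y$. The map $P_Q:S\cap P_Q^{-1}(B)\to B$ is a proper local homeomorphism. If its domain is empty, $y$ belongs to neither set in (4.11). Otherwise it is a covering and has a continuous section $\chi$. The map $z\mapsto y+z-f_Q(\chi(z))$ then sends the closed disc of radius $\rho$ about $y$ into itself. By Brouwer's theorem it has a fixed point, so $y$ belongs to both sets. This proves (4.11).

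*Step 4: squares that are not flat.* Fix such a $Q$ together with $P_Q$. Put $\theta=\sigma^\gamma/A_Q<1/\Lambda$, and let $0<\delta\le1$. We construct a list of sets whose log-cardinality is at most

$$C\theta^{-2/(D+1)}\delta^{-s}\log^{b'}(2/\delta).\tag{4.12}$$

For every $f$ with this $P_Q$, some member of the list will be within $C\delta A_Q\sigma^\gamma$ of $f(T_Q)$, for a set $T_Q$ with $Z_Q\subset T_Q\subset[-1,2]^2$.

Work in the coordinates of $f_Q$, and put

$$F=(f_Q-P_Q(0))/A_Q,\qquad F^0=(P_Q-P_Q(0))/A_Q.$$

The coefficients of $F^0$ are bounded by 1, and $\|F-F^0\|_\gamma\le C\theta$. After permuting coordinates, $|\partial_1F_1^0|\ge c$ on $Z_Q$. Put $\Psi(t)=(F_1(t),t_2)$ and $\Psi^0(t)=(F_1^0(t),t_2)$.

Apply the inverse function theorem at $t_0\in Z_Q$. If $\Lambda$ is large, there is a square $W$ of fixed side, centred at $\Psi^0(t_0)$, such that both maps have local inverses on the double of $W$. The inverse of $\Psi$ is bounded in $\|\cdot\|_\gamma$, and that of $\Psi^0$ has bounded derivatives of every fixed order. Moreover, $\Psi^{-1}(W)$ contains a disc of fixed radius about $t_0$.

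Choose boundedly many points $t_0$, depending only on $P_Q$, whose discs cover $Z_Q$. Let $T_Q$ be the union of the corresponding sets $\Psi^{-1}(W)$.

Put $\varphi=F_2\circ\Psi^{-1}$ and $\varphi^0=F_2^0\circ(\Psi^0)^{-1}$. Then

$$F(\Psi^{-1}W)=\{(x,\varphi(x,u)):(x,u)\in W\}$$

is the region between the graphs of $\min_u\varphi$ and $\max_u\varphi$. With $E=(F^0-F)\circ\Psi^{-1}$ we have

$$\varphi(x,u)=\varphi^0(x+E_1(x,u),u)-E_2(x,u),\qquad\|E\|_\gamma\le C\theta.$$

Since $\varphi^0$ has bounded derivatives of every fixed order, $\|\varphi-\varphi^0\|_\gamma\le C\theta$ on $W$.

Cut $W$ into at most $C\theta^{-2/(D+1)}$ equal squares of side at most $\theta^{1/(D+1)}$, and rescale each to $[0,1]^2$. There $\varphi$ differs by at most $C\theta$, in $\|\cdot\|_\gamma$, from the Taylor polynomial of $\varphi^0$ of degree $D$. That polynomial is determined by $P_Q$.

Apply Lemma 4.3 to $\pm\varphi/(C\theta)$ on each small square, and then take maxima and minima along columns. At the cost (4.12), this determines both envelopes over $W$ to within $C\theta\delta$. In the original coordinates the error in area is at most $C\theta\delta A_Q^2=C\delta A_Q\sigma^\gamma$, as required.

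*Step 5: assembling the pieces.* Give $Q$ the label $(i,j)$ if its side is $R^{-i-j}$ and the smallest flat square among $Q$ and its ancestors has side $R^{-i}$. Put

$$w_Q=w_{ij}=R^{-2\gamma i-(\gamma+1)j}.$$

By (4.10), the derivatives of $f$ of order $m=1,\dots,k$ are bounded by $CR^{-i(\gamma-m)}$ on that flat square. Hence $A_Q+\sigma^\gamma\le CR^{-\gamma i-j}$, and therefore

$$(A_Q+\sigma^\gamma)\sigma^\gamma\le Cw_Q,\qquad(A_Q/\sigma^\gamma)^{2/(D+1)}\le CR^{\eta j}.\tag{4.13}$$

Fix a small $\tau>0$ and grow a tree from $[0,1]^2$. A node is *terminal* if $w_Q\le\tau$, and *inner* otherwise. The successors of a flat inner node are all its children. The successors of any other inner node are the children omitted by $Z_Q$.

The tree is finite, because $w_Q\le\sigma^{\gamma+1}$. The terminal nodes and the sets $Z_Q$ of the inner nodes cover $[0,1]^2$. At most $R^{2i+2}(KR)^j$ nodes have label $(i,j)$. Thus

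$$M:=\sum_{Q\text{ inner}}R^{\eta j}(w_Q/\tau)^\alpha\le C\tau^{-\alpha}\sum_{w_{ij}>\tau}R^{2i+(1+2\eta)j}w_{ij}^\alpha.\tag{4.14}$$

By (4.9), the summand on the right is at most $R^{-\eta j}w_{ij}^{\alpha-1/\gamma}$. In case (i) we have $\alpha<1/\gamma$, and so $M\le C\tau^{-1/\gamma}$. If $\gamma\ge2+\sqrt2$, then $\alpha\ge1/\gamma$, and so $M\le C\tau^{-\alpha}\log(1/\tau)$.

For $\mathscr S^{\rm imm}_{\gamma,L}$, the condition $|Df|\ge c$ forces $i\le C$. The summand is then at most $CR^{-\eta j}$, again by (4.9), and so $M\le C\tau^{-\alpha}$. In each case denote the resulting bound on $M$ by $\bar M$.

The tree has at most $C\bar M$ nodes. The polynomials recorded along the path to a node determine its successors. By (4.10), the polynomial of the root has at most $C$ possible values, and so has that of a successor once the polynomial of its parent is given. Hence there are at most $\exp(C\bar M)$ possible trees, counted together with their polynomials.

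At terminal nodes use (4.11). At inner nodes that are not flat use Step 4 with $\delta=(\tau/w_Q)^{1/(1+s)}$, for which

$$\delta^{-s}=(w_Q/\tau)^\alpha,\qquad\delta w_Q=\tau(w_Q/\tau)^\alpha.$$

Take the union of the approximating sets. By (4.13) and (4.14),

$$\mathscr H(\mathscr S,C\tau\bar M)\le C\bar M\log^{b'}(2/\tau).$$

In case (i) this is (4.1) with $r=1/(\gamma-1)$ and $b=0$. In case (ii) it is (4.1) with $r=\alpha/(1-\alpha)=r_2$. □

## 5. Lower bounds on minimax risks

In this section $\ell$ and $\lambda_0$ are assumed to be small enough in terms of $N,\gamma,L$ and the atlas. We say that a class $\mathscr S$ *has lower exponent* $r$ if two conditions hold. First, $\mathscr H(\mathscr S,\varepsilon)\ge c\varepsilon^{-r}$ for all small $\varepsilon$. Second, in Models 1 and 2, for $q\ge1$ and $na_n^2$ large enough,

$$\inf_{\hat G_n}\sup_{G\in\mathscr S}E_G\,d_1^q(\hat G_n,G)\ge c\,(na_n^2)^{-q/(1+r)}.\tag{5.1}$$

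Both proofs below construct, for every small dyadic $h$, a family of sets as in Lemma A.1(b). It satisfies $M\asymp\varepsilon^{-r}$ and $Mv\asymp\varepsilon$, where $\varepsilon$ is a fixed power of $h$. The entropy bound follows at once. Since $v\asymp\varepsilon^{1+r}$, the largest $h$ with $na_n^2v\le1$ gives (5.1).

Fix a smooth function $\beta:\mathbb R^N\to[0,1]$ that is supported in $(-1/2,1/2)^N$ and equals 1 on $[-1/4,1/4]^N$. Variables in $\mathbb R^{N-2}$ are to be omitted when $N=2$.

**Theorem 5.1.** *For $N\ge2$ and $\gamma>1$, the class $\mathscr S_{\gamma,L}$ has lower exponent $r_1$.*

**Proof.** We first build a planar map with a null image that takes distinct constant values on many squares. The use of nested squares follows Whitney (1935) and Kaufman (1979). The gaps are chosen so that no logarithmic factor is lost.

Let $h=2^{-l}$ and $\vartheta_j=2^{-(1-1/\gamma)(l-j)}$ for $1\le j\le l$. Generation 0 consists of $[0,1]^2$. To obtain generation $j$, divide each square of generation $j-1$ into quarters, and shrink each quarter about its centre by the factor $1/(1+\vartheta_j)$. Since $\sum\vartheta_j\le C$, the squares of generation $j$ have side $\asymp2^{-j}$.

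For $Q$ of generation $j\ge1$, let $\chi_Q$ be a smooth function with values in $[0,1]$ that equals 1 on $Q$ and is supported inside its quarter. We can arrange that its $m$th derivatives are bounded by $C_m(\vartheta_j2^{-j})^{-m}$. Let $\iota_Q\in\{0,1\}^2$ be the position of the quarter in the parent. Put

$$\Phi=\sum_{j=1}^l\ \sum_{Q\text{ of generation }j}2^{l-j}h^\gamma\,\iota_Q\chi_Q.$$

We have $2^{l-j}h^\gamma=(\vartheta_j2^{-j})^\gamma$, and the sets where the $\nabla\chi_Q$ do not vanish are disjoint. Hence $\|\Phi\|_\gamma\le C$. The image of $\Phi$ lies in finitely many segments. On the squares of generation $l$, the map $\Phi$ takes distinct constant values in $h^\gamma\mathbb Z^2$. Keep those squares on which $\Phi_1>0$; they are at least half of the total.

Let $\sigma\asymp h$ be the side of these squares. Form the cubes $J=Q\times Z$, where $Q$ is a kept square and $Z$ runs through a grid of cubes of side $\sigma$ in $[0,1]^{N-2}$. There are $M\asymp h^{-N}$ of them. Denote their centres by $(t_J,z_J)$.

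Fix smooth compactly supported functions $\chi$ and $\tilde\chi$ with $\chi=1$ on $[0,1]^{N-2}$ and $\tilde\chi=1$ on $[0,1]^2\times\operatorname{supp}\chi$. For $\omega\in\{0,1\}^M$ define

$$f_\omega(t,z)=\Big(\chi(z)\Phi(t)+h^\gamma\sum_J\omega_J\frac{t-t_J}\sigma\,\beta\Big(\frac{t-t_J}\sigma,\frac{z-z_J}\sigma\Big),\ \tilde\chi(t,z)z\Big).$$

These maps are supported in a fixed compact set, and $\|f_\omega\|_\gamma\le C$. The image of $f_0$ is null by Fubini's theorem, and $f_\omega=f_0$ outside the cubes with $\omega_J=1$.

If $\omega_J=1$, then $f_\omega(J)$ lies in the box

$$\big(\Phi(Q)+(-h^\gamma/2,h^\gamma/2)^2\big)\times Z$$

and contains the concentric box $B_J$ with half the side lengths. The larger boxes have disjoint interiors. Thus the images of the $f_\omega$ satisfy the geometric conditions of Lemma A.1(b), with $v\asymp h^{2\gamma+N-2}$.

To make the volumes bounded below, add to every $f_\omega$ a fixed smooth map with disjoint compact support, whose image has positive measure and lies in $\{y_1\le0\}$. This does not affect the boxes.

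Finally, transfer the maps to $S^N$ by stereographic projection and append a zero last coordinate. Multiply by a small constant and add $(1/2,\dots,1/2)$. The resulting maps belong to $\mathscr F_{\gamma,L}$. Since $Mv\asymp h^{2\gamma-2}$ and $M\asymp h^{-N}$, the exponent is $r_1$. □

The next theorem shows that neither an immersed boundary nor convexity prevents the second loss of smoothness.

**Theorem 5.2.** *For $N\ge2$ and $\gamma>2$, the class $\mathscr S^{\rm conv}_{\gamma,L}$ has lower exponent $r_2$. So do the larger classes $\mathscr S^{\rm imm}_{\gamma,L}$ and $\mathscr S_{\gamma,L}$.*

**Proof.** We use a nearly cylindrical body, viewed along its axis. The set along which the viewing rays touch the body oscillates rapidly in depth, so that many separate parts of the surface appear in the outline.

Put $\rho=h^{1-2/\gamma}$, so that $\rho^\gamma=h^{\gamma-2}$. Fix a smooth 1-periodic function $U$ with $|U|\le1/2$ and $U(t)=t$ for $|t|\le1/4$. Fix a smooth convex function $\zeta\ge0$ that vanishes on $[-1,1]$ and has $\zeta(\pm2)=2$. Write points of $\mathbb R^{N+1}$ as $(x,z,y,u)$, with $z\in\mathbb R^{N-2}$.

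In $(x,z,u)$-space consider the cubes $J$ of side $h$ with centres

$$(x_J,z_J,u_J)=(\rho(i+jh),\,mh,\,jh).$$

Here $i,j\in\mathbb Z$ and $m\in\mathbb Z^{N-2}$ satisfy $|\rho i|\le1/4$, $|jh|\le1/8$ and $|mh|\le1/4$. The cubes have disjoint interiors, and their number is $M\asymp\rho^{-1}h^{1-N}=h^{-N+2/\gamma}$.

For a small constant $c_0\le1/16$, put

$$\varphi_\omega(x,z,u)=\zeta(u)+\rho^\gamma\big(u-U(x/\rho)\big)^2-c_0h^\gamma\sum_J\omega_J\,\beta\Big(\frac{x-x_J}h,\frac{z-z_J}h,\frac{u-u_J}h\Big)$$

and $F_\omega=x^2+|z|^2+y^2+\varphi_\omega$. Our bodies are the sets $\{F_\omega\le1\}$. For small $h$ they lie in $\{|u|<2\}$, and between the balls of radii $1/2$ and $3$ about the origin.

*Convexity and smoothness.* On $\{|u|\le2\}$, the Hessian of $F_\omega$ in $(x,z,y)$ is $2I+O(\rho^{\gamma-2})\ge I$. If $c_0$ is small, then

$$\partial_u^2F_\omega\ge2\rho^\gamma-Cc_0h^{\gamma-2}\ge\rho^\gamma.$$

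The mixed second derivatives involving $u$ are $O(\rho^{\gamma-1})$. Since $\gamma>2$, their squares are $o(\rho^\gamma)$. So $F_\omega$ is convex on $\{|u|\le2\}$ when $h$ is small.

Also $\|F_\omega\|_\gamma\le C$ on $[-3,3]^{N+1}$. By convexity, the radial derivative of $F_\omega$ is at least $1/4$ on the boundary of the body. The implicit function theorem shows that the radial function $\varrho_\omega$ of the body is bounded in Hölder norm of order $\gamma$.

The map $g(\theta)=\varrho_\omega(\theta)\theta$, $\theta\in S^N$, satisfies $|dg(v)|\ge|v|/2$, and $G(g)$ is the body. After a fixed contraction and translation, the silhouettes therefore belong to $\mathscr S^{\rm conv}_{\gamma,L}$. We ignore this transformation below.

*The silhouettes.* Put $\mu_\omega(x,z)=\min_u\varphi_\omega(x,z,u)$. Then $-c_0h^\gamma\le\mu_\omega\le0$, and the silhouette is

$$G_\omega=\{x^2+|z|^2+y^2+\mu_\omega(x,z)\le1\}.$$

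In particular it contains the unit ball. The function $\varphi_\omega$ can be negative only where

$$|u-U(x/\rho)|<h/4.\tag{5.2}$$

Moreover, for small $h$ and $|x-x_J|\le h/2$,

$$U(x/\rho)=u_J+(x-x_J)/\rho.\tag{5.3}$$

Hence changing $\omega_J$ changes $\mu_\omega$ only where $|x-x_J|\le\rho h$ and $|z-z_J|_\infty\le h/2$. It therefore changes $G_\omega$ by a set of measure at most $C\rho h^{N-1+\gamma}$.

Now let $(x,z)$ lie in

$$E_J=\{|x-x_J|\le\rho h/4,\ |z-z_J|_\infty\le h/4\}.$$

If $\omega_J=1$, the choice $u=U(x/\rho)$ gives $\mu_\omega=-c_0h^\gamma$. If $\omega_J=0$, then $\mu_\omega=0$, because by (5.3) every $u$ satisfying (5.2) has $(x,z,u)\in J$. So Lemma A.1(b) applies to the disjoint sets

$$B_J=\{(x,z,y):(x,z)\in E_J,\ 1<x^2+|z|^2+y^2\le1+c_0h^\gamma\},$$

with $v\asymp\rho h^{N-1+\gamma}$. Since $Mv\asymp h^\gamma$ and $M\asymp h^{-N+2/\gamma}$, the exponent is $r_2$. □

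## APPENDIX

We collect the standard tools used above.

**Lemma A.1.** (a) *Suppose that a set $\mathscr P$ of distributions is covered by $\exp(n\eta^2)$ Hellinger balls of radius $\eta$, where $n\eta^2\ge1$. Then there is a $\mathscr P$-valued estimator $\hat P$, based on $n$ independent observations, such that*

$$P\{H(\hat P,P)>t\eta\}\le\exp(-ct^2n\eta^2)\qquad\text{for all }P\in\mathscr P,\ t\ge t_0.$$

*Here $c$ and $t_0$ are universal.*

(b) *Let $G_\omega\in\mathscr S$ for $\omega\in\{0,1\}^M$, where $M\ge8$. Suppose that $B_1,\dots,B_M$ are disjoint sets of measure at least $v$ with $\lambda(G_\omega\cap B_i)=\omega_i\lambda(B_i)$. Suppose also that $d_1(G_\omega,G_{\omega'})\le Cv$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then $\mathscr H(\mathscr S,cMv)\ge cM$. If $n$ is large and $na_n^2v\le1$, then in Models 1 and 2 every estimator satisfies*

$$\max_\omega E_{G_\omega}d_1^q(\hat G_n,G_\omega)\ge c(Mv)^q,\qquad q\ge1.$$

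**Proof.** Part (a) is due to Le Cam (1973) and Birgé (1983, 2006).

For (b), the Varshamov–Gilbert bound gives at least $2^{M/8}$ sets $G_\omega$ at mutual distances at least $Mv/8$. This proves the entropy bound. Given an estimator, put $\hat\omega_i=I\{\lambda(\hat G_n\cap B_i)>\lambda(B_i)/2\}$. Then

$$d_1(\hat G_n,G_\omega)\ge\frac v2\sum_i|\hat\omega_i-\omega_i|.$$

By (3.1), neighbouring laws satisfy $H^2\le C/n$. Assouad's lemma shows that the sum has expectation at least $cM$ for some $\omega$. Jensen's inequality gives the result for $q\ge1$. For the two results used here, see Tsybakov (2009), Lemma 2.9 and Theorem 2.12. □

**Lemma A.2.** *Let $V$ be a nonzero polynomial on $\mathbb R^2$ of degree at most $D$, where $D\ge1$. There is a constant $K$, depending only on $D$, with the following properties.*

(a) *Within any disc of radius $A$, the $\rho$-neighbourhood of $\{V=0\}$ has area at most $K\rho(A+\rho)$.*

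(b) *If a square $S$ is divided into $R^2$ equal closed squares, $R\ge2$, then at most $KR$ of them meet $\{|V|\le R^{-D}\max_S|V|\}$.*

**Proof.** Part (a) is the planar case of Wongkew (1993).

For (b), normalise so that $S$ is a unit square and $\max_S|V|=1$. By the Remez inequality of Brudnyi and Ganzburg (1973), the set $S\cap\{|V|\le t\}$ has area at most $Ct^{1/D}$. For $t=R^{-D}$ it therefore contains at most $CR$ of the small squares. Every other small square that meets it also meets the zero set of the nonzero polynomial $V^2-t^2$. By (a), there are at most $CR$ such squares. □
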